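# Optimal Sequential Design for Quantiles of Absorbed Power with Direct and Reciprocal Simulations

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many solver runs are needed to estimate a quantile of $f(U,V)=|A(U)V|^2$, the power absorbed by a body with parameters $U\in[0,1]^d$ under an incident field $V$ of any dimension. The law of $(U,V)$ is known. A run applies either the unknown matrix $A(u)$ or, by reciprocity, its transpose.

Assume that the field is $s$-Hölder in $u$ relative to its size, with $s\ne d/2$, and that the output satisfies density and tail bounds around the quantile. Put $\gamma=\min(1/2,s/d)$. In the worst case over all field dimensions, the minimax relative error after $n$ runs has order $n^{-1/2}$ with direct runs alone, $n^{-1/2-\gamma/2}$ for fixed designs using both kinds of run, and $n^{-1/2-\gamma}$ for sequential designs. Two stages attain the last rate, with a constant independent of the quantile level. For $s=d/2$ the rates hold up to logarithms.

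For a fixed body the three rates are $n^{-1/2}$, $n^{-3/4}$ and $n^{-1}$. In that case, assuming only $f>0$, we obtain finite-sample confidence sets and an error $O(1/n)$ on average over the level. We also realize the fixed-body matrices of the lower bounds exactly through Maxwell's equations in a lossless dielectric.

**Keywords:** quantile estimation, sequential design, reciprocity, minimax rates, numerical dosimetry

## 1 Introduction

Exposure to radio frequency fields is measured by the Specific Absorption Rate (SAR), the power absorbed per unit mass of tissue. The SAR of a fetus depends on the anatomy and on the incident field, and both vary. It is therefore summarized by an upper quantile. Each SAR value requires a numerical solution of Maxwell's equations, so the number of solver runs governs the cost of a study.

Jala et al. (2014) asked how to estimate this quantile from as few runs as possible. They modeled the SAR as a sample path of a Gaussian process and introduced two sequential strategies, GPQE and GPQE+, with confidence bounds that are valid when the prior is correct. Related designs are due to Oakley (2004) and Bect et al. (2012), and consistency results for Gaussian process designs to Bect et al. (2019). These methods treat the solver as a black box and rely on smoothness in all the inputs. Guarantees of that kind deteriorate with the dimension. For Lipschitz functions of $D\ge2$ inputs, for instance, the deterministic algorithm of Gu and Rey (2024) has error $n^{-1/(D-1)}$ under a level set assumption. Yet a multipath field has many parameters, and the SAR of an electrically large body can oscillate rapidly with the angle of incidence.

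We shall use two properties of the dosimetry problem that the black-box model omits. The SAR is the squared norm of a linear function of the incident field. Moreover, by reciprocity, one run with a current placed inside the fetus applies the transpose of that linear map. We find the optimal rates in this model, and they measure exactly what sequential design is worth: it doubles the exponent that the best fixed design gains over Monte Carlo.

Several ingredients are known. Estimating a norm from adjoint solves with random right-hand sides appears in Cao and Petzold (2004) and Smetana et al. (2019). Our treatment of the body parameters follows the multilevel scheme of Heinrich and Sindambiwe (1999). Hesterberg and Nelson (1998) used control variates for quantiles. Cannamela et al. (2008) used a given reduced model for stratification and importance sampling, which improves the constant in the $n^{-1/2}$ rate.

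The closest rate result is Hutch++ (Meyer et al., 2021). It estimates the trace of a positive semidefinite matrix, and hence the *mean* SAR of a fixed body, with relative error $O(1/n)$. It relies on the additivity of the trace, which quantiles lack. Our lower bounds use Gaussian matrices, as in Braverman et al. (2020), and random bumps, as in Bakhvalov (1959). Halikias et al. (2026) prove related lower bounds for estimating matrix norms without the transpose. To our knowledge, the minimax rates for quantiles, the separation between fixed and sequential designs, and the guarantees that need no condition on the output distribution are new.

Section 2 describes the model and the strategy. Section 3 compares all possible strategies and contains the main theorem. Section 4 returns to Maxwell's equations. The proofs follow the references.

## 2 Description of the methods

Let $X=(U,V)$ have a known law $P$ on $[0,1]^d\times\mathbb R^N$, and let

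$$f(u,v)=|A(u)v|^2,$$

where $A(u)$ is an unknown $M\times N$ matrix and $|\cdot|$ is the Euclidean norm. The case $d=0$ is that of a fixed body. The law $P$ is arbitrary. It may describe a plane wave with random angles, a multipath field, or a finite grid of inputs.

We assume throughout that $f>0$ $P$-almost surely, and we measure relative errors on the logarithmic scale. Put $y=\ln f$ and $F(t)=P(y\le t)$. For $\alpha\in(0,1)$, the target is

$$\theta=\theta_\alpha=\inf\{t:F(t)\ge\alpha\},$$

the logarithm of the $\alpha$-quantile of $f(X)$.

A *direct run* returns $A(u)v$ for a chosen pair $(u,v)$. A *reciprocal run* returns $A(u)'z$ for a chosen pair $(u,z)$, where $'$ denotes transposition. Only runs are counted: integrating known functions and sampling from known laws are free. We append to $X$ an independent uniform coordinate, ignored by $f$, so that ties can be split in any proportion. The symbols $\Pr$ and $\mathbb E$ refer to the randomness of the strategy.

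The following conditions, with $s>0$ and $\kappa\ge1$, are used only where stated.

**(S)** For $P$-almost every $(u,v)$, $\ \|A(\cdot)v\|_{C^s}\le\kappa|A(u)v|$.

The Hölder norm is the maximum of the uniform norms of the derivatives of order at most $\lceil s\rceil-1$ and of the $(s+1-\lceil s\rceil)$-Hölder seminorms of those of highest order. Condition (S) is void when $d=0$.

**(R)** With $p=\min(\alpha,1-\alpha)$, the law $F$ has a density between $p/\kappa$ and $\kappa p$ on $[\theta-1/\kappa,\theta+1/\kappa]$, and $|F(t)-\alpha|\le\kappa p\,e^{\kappa|t-\theta|}$ for all $t$.

The last inequality is automatic if $\kappa\ge1/p$. It lets us treat extreme levels with a fixed $\kappa$, as for an output with a Pareto tail.

Set $\gamma=\min(1/2,s/d)$, with $\gamma=1/2$ if $d=0$. Unless stated otherwise, $n\ge2$ and the positive constants $c,C$ depend only on $(s,d,\kappa)$. They never depend on $M$, $N$, $P$ or $A$.

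### 2.1 A surrogate from reciprocal runs

Suppose first that $d=0$. If $z$ is a standard Gaussian vector, then $v\mapsto z'Av$ is a Gaussian process whose variance function is $f$, and one reciprocal run reveals its whole path. From $n$ independent runs we form

$$g(v)=\ln\Big(\frac1n\sum_{i=1}^n(z_i'Av)^2\Big).\tag{1}$$

For $d\ge1$, let $A_j$ be the piecewise tensor Lagrange interpolant of $A$, of degree $\lceil s\rceil$, on cubes of side $2^{-j-j_0}$. The integer $j_0$ is a large enough constant, and $A_{-1}=0$. The function $(u,v)\mapsto z'A_j(u)v$ is known after one reciprocal run at each of $O(2^{jd})$ nodes. Define

$$J=\lfloor d^{-1}\log_2n\rfloor,\qquad \Sigma_n=\sum_{j=0}^J2^{j(d/2-s)},\qquad k_j=\big\lceil n2^{-j(s+d/2)}/\Sigma_n\big\rceil .$$

With independent standard Gaussian vectors $z_{ji}$, put

$$\tilde f(u,v)=\sum_{j=0}^J\frac1{k_j}\sum_{i=1}^{k_j}\Big\{(z_{ji}'A_j(u)v)^2-(z_{ji}'A_{j-1}(u)v)^2\Big\},\qquad g=\ln\max(\tilde f,\tilde f_0/9),\tag{2}$$

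where $\tilde f_0$ is the term $j=0$. At each input, the error of $g$ has exponential tails.

**Proposition 1.** *Assume (S). The surrogate $g$ uses at most $Cn$ reciprocal runs, all chosen in advance, and*

$$\mathbb E\exp\big(6|g(x)-y(x)|/w\big)\le7\quad\text{for $P$-almost every }x.\tag{3}$$

*Here $w=24n^{-1/2}$ if $d=0$. If $d\ge1$, then $w=Cn^{-\gamma}$ for $s\neq d/2$ and $w=Cn^{-1/2}\ln n$ for $s=d/2$.*

We use this value of $w$ from now on, with $C$ large enough that $w\ge n^{-1/2}$.

### 2.2 The RQE strategy

Let $\tau$ be the $\alpha$-quantile of $g(X)$ under $P$. Choose a set $B$ with $\{g<\tau\}\subset B\subset\{g\le\tau\}$ and $P(B)=\alpha$, and put

$$Z(t)=\int e^{-|g-t|/w}\,dP.$$

As in GPQE, the remaining runs go where the surrogate leaves the quantile in doubt. Here they are drawn at random, so that their errors cancel. We call the strategy RQE, for Reciprocal Quantile Estimation.

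> **Algorithm 1: RQE**
>
> 1. Build $g$ from (1) or (2), and compute $\tau$ and $B$.
> 2. Draw $X_1,\dots,X_n$ independently from the law $e^{-|g-\tau|/w}dP/Z(\tau)$. Obtain each $y(X_i)$ by a direct run.
> 3. Estimate $D(t)=F(t)-\alpha$ by
> $$\hat D(t)=\frac{Z(\tau)}n\sum_{i=1}^ne^{|g(X_i)-\tau|/w}\big(\mathbf 1\{y(X_i)\le t\}-\mathbf 1_B(X_i)\big).$$
> 4. Let $L=(\ln n)/10$ and $I=[\tau-Lw,\tau+Lw]$. Return the projection $\hat\theta_\alpha$ onto $I$ of $\inf\{t:\hat D(t)\ge0\}\in[-\infty,\infty]$.

RQE uses $2n$ runs if $d=0$, and at most $Cn$ in general. It has a fixed-design version, in which the $X_i$ are drawn from $P$ and the weights $Z(\tau)e^{|g(X_i)-\tau|/w}$ are replaced by $1$. We denote the output of that version by $\hat\theta^{\,0}_\alpha$.

The surrogate leaves a fraction of order $w$ of the inputs undecided. Sampling within this fraction gives an error $w/\sqrt n$, whereas sampling from $P$ gives $\sqrt{w/n}$. The precise statement is as follows.

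**Proposition 2.** *Assume (S).*

*(i) With no condition on the distribution of the output,*
$$\int_0^1\mathbb E|\hat\theta_\alpha-\theta_\alpha|\,d\alpha\le\frac{91\,w}{\sqrt n}.$$

*(ii) If (R) holds and $n\ge n_0(s,d,\kappa)$, then $\mathbb E|\hat\theta_\alpha-\theta_\alpha|\le Cw/\sqrt n$, where $C$ does not depend on $\alpha$.*

*(iii) Under the conditions of (ii), $\mathbb E|\hat\theta^{\,0}_\alpha-\theta_\alpha|\le C_\alpha\sqrt{w/n}$, where $C_\alpha$ also depends on $\alpha$.*

In (i), each level has its own second stage. For a fixed body, the bound in (i) is an absolute constant divided by $n$, for every matrix and every input law with $f>0$.

### 2.3 Confidence bounds

For $\delta\in(0,1)$, let $z_n=\sqrt{8/(n\delta)}$ and

$$\mathcal C_n=\big\{t:\ \hat D(t)\ge-z_nZ(t)\ \text{ and }\ \hat D(t-)\le z_nZ(t)\big\}.$$

This set needs no further runs, and its coverage does not require (R).

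**Proposition 3.** *Assume (S). For every $\alpha$, $n$ and $\delta$, $\Pr(\theta_\alpha\in\mathcal C_n)\ge1-\delta$. If (R) also holds, and $\alpha$ and $\delta$ are fixed, the diameter of $\mathcal C_n$ is $O(w/\sqrt n)$ in probability.*

For a fixed body, this is a counterpart of Proposition 1 of Jala et al. (2014) that needs no prior and no hyperparameter. To obtain a stopping rule, use $n=2^j$ with error probability $\delta/(j(j+1))$ for $j=1,2,\dots$. All the resulting sets contain $\theta_\alpha$ simultaneously with probability at least $1-\delta$.

## 3 Comparison of the strategies

We consider three classes of possibly randomized strategies with at most $n$ runs.

- A *sequential* strategy chooses each run, of either kind, after seeing the earlier outputs.
- A *fixed* strategy chooses all its runs, of either kind, before seeing any output.
- A *direct* strategy is sequential but makes only direct runs.

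A direct strategy may superpose incident fields and inspect the whole vector $A(u)v$. This class therefore contains every method based on evaluations of $f$, including the four studied by Jala et al. (2014). For each class, define

$$R_n=\sup_{M,N,P}\ \inf_{\text{strategy}}\ \sup_{A}\ \mathbb E\min(1,|\hat\theta-\theta_\alpha|),$$

where the last supremum is over the $A$ for which (S) and (R) hold.

**Theorem 1.** *Let $\alpha\in(0,1)$, $s\ne d/2$ and $\kappa\ge\kappa_0(s,d)$, where $\kappa_0=4$ if $d=0$. Then*

$$R_n^{\rm direct}\asymp n^{-1/2},\qquad R_n^{\rm fixed}\asymp n^{-1/2-\gamma/2},\qquad R_n^{\rm seq}\asymp n^{-1/2-\gamma}.$$

*The implied constants depend only on $(s,d,\kappa,\alpha)$, and those for $R_n^{\rm seq}$ do not depend on $\alpha$. The lower bound $cn^{-1/2}$ also holds for strategies that make only reciprocal runs.*

*If $s=d/2$, the same statements hold with additional factors $\sqrt{\ln n}$ and $\ln n$ in the upper bounds for $R_n^{\rm fixed}$ and $R_n^{\rm seq}$, respectively.*

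For a fixed body, a relative accuracy $\varepsilon$ thus takes on the order of $\varepsilon^{-2}$ runs for a black-box method, $\varepsilon^{-4/3}$ for the best fixed design, and $\varepsilon^{-1}$ for RQE. Further stages cannot improve the order. Variability of the body leaves these orders unchanged when $s>d/2$, and increases the last two when $s<d/2$. For a given $\kappa$, the sequential bound is the same at the level $1-10^{-9}$ as at the level $0.95$.

These are worst-case rates over all dimensions. They describe budgets too small to recover $A$: when $d=0$, $N$ direct runs determine it completely. They do not prevent kriging from being faster on a particular smooth problem with few inputs.

## 4 Application to electromagnetic exposure

### 4.1 Reciprocal runs

Consider a nonmagnetic body with symmetric complex relative permittivity $\epsilon$ at wavenumber $k$, and put $\chi=k^2(\epsilon-1)$. Let $\mathcal R\mathbf j$ be the outgoing solution of $\operatorname{curl}\operatorname{curl}E-k^2\epsilon E=\mathbf j$. An incident field $e$ produces the total field $E=e+\mathcal R(\chi e)$. The whole-body SAR of the fetus is $\|Ae\|_{L^2}^2$, where $Ae=\varrho E$. The weight $\varrho^2$ equals the conductivity divided by twice the fetal mass inside the fetus, and vanishes outside.

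Lorentz reciprocity states that $\int\mathbf j_1\cdot\mathcal R\mathbf j_2=\int\mathbf j_2\cdot\mathcal R\mathbf j_1$. With $\mathbf j=\varrho\bar z$, it gives

$$\operatorname{Re}\int\bar z\cdot Ae=\operatorname{Re}\int(\mathbf j+\chi\mathcal R\mathbf j)\cdot e .$$

One solve with the current $\mathbf j$ therefore yields this functional for all incident fields. After discretization and separation of real and imaginary parts, it is a reciprocal run.

The study of the Japanese pregnant-woman model in Jala et al. (2014), where only the azimuth and elevation vary, has $d=0$ in our notation. Posture and tissue parameters belong to $U$. For them, (S) is an assumption on the field pulled back to a reference body, and $\kappa$ may depend on the frequency.

### 4.2 Realizing the lower bounds

One might hope that Maxwell's equations restrict $A$ enough to allow better rates. The next result shows that they impose no restriction if the body may be large.

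**Proposition 4.** *Fix $k>0$, distinct points $\mathbf r_1,\dots,\mathbf r_M\in\mathbb R^3$, and plane waves $e_l(\mathbf r)=\mathbf p_le^{\mathrm ik\mathbf d_l\cdot\mathbf r}$, $1\le l\le N$, with distinct unit directions $\mathbf d_l$ and real unit polarizations $\mathbf p_l\perp\mathbf d_l$. For any vectors $T_{jl}\in\mathbb C^3$, there is a real scalar smooth compactly supported $\chi$, with $\|\chi\|_\infty$ as small as desired, whose total fields satisfy $E_l(\mathbf r_j)=T_{jl}$ for all $j,l$.*

Every matrix in our lower bounds for $d=0$ is thus the exact transfer matrix of a dielectric, with $f=\sum_j|E(\mathbf r_j)|^2$ and a single plane wave of random direction and amplitude as input. A complex run amounts to two real runs. The lower bounds therefore hold for these physical problems, provided the medium is accessed only through products with this matrix and its transpose. The bodies are large and lossless, and they are not anatomical.

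The construction is a volume hologram (van Heerden, 1963), made exact by a fixed point argument. Bonnet-Ben Dhia et al. (2015) used fixed points to cancel finitely many far-field values. Other universality results concern waveguide meshes (Miller, 2019) and sparse linear systems (Augenstein, 2026).

## 5 Conclusion

For outputs that are squared norms of linear responses, and under (S) and (R), we have found the minimax cost of quantile estimation for direct, fixed and sequential designs. Neither kind of run beats Monte Carlo on its own in the worst case. Used one after the other, they square the Monte Carlo error whenever the body is fixed or $s>d/2$. The logarithmic factors at $s=d/2$ remain open. We have not optimized the constants or carried out numerical experiments, and the results do not cover the peak local SAR, which is a maximum of quadratic forms.

## Supplementary material: Proofs

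We first bound the variance of the second stage. Write

$$\xi=|g-y|/w,\qquad K(t)=\int e^{3\xi-|y-t|/w}\,dP .$$

The triangle inequality gives $Z(t)\le K(t)$. For a set $S$, let $\hat D[S]$ be defined as $\hat D(t)$, with $\mathbf 1_S(X_i)$ in place of $\mathbf 1\{y(X_i)\le t\}$. Given $g$, it is an unbiased estimator of $P(S)-\alpha$.

**Lemma 1.** *Let $\{y<t\}\subset S\subset\{y\le t\}$, $\Delta=|P(S)-\alpha|$ and $\ell=|t-\tau|/w$. Then*

$$n\operatorname{Var}(\hat D[S]\mid g)\le Z(t)\{2K(t)+e^{3\ell}\Delta\},\qquad P(S\triangle B)\le2K(t)+\Delta .$$

*Proof.* By changing signs and taking complements, we may assume $t\le\tau$. Since $Z(\tau)\le e^\ell Z(t)$,

$$n\operatorname{Var}(\hat D[S]\mid g)\le Z(t)\int_{S\triangle B}e^{\ell+|g-\tau|/w}\,dP.\tag{4}$$

Put $\phi=3\xi-|y-t|/w$, so that $K(t)=\int e^\phi dP$.

On $S\setminus B$ we have $y\le t\le\tau\le g$, and hence $\phi\ge3\ell+3|g-\tau|/w$. The integrand in (4) is at most $e^\phi$ there. Also $e^{3\ell}P(S\setminus B)\le K(t)$.

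On $B\setminus S$ we have $y\ge t$ and $g\le\tau$, so the exponent in (4) equals $2\ell+(t-g)/w$. If $(t-g)/w>\ell$, then $g<t\le y$ and this exponent is at most $3(t-g)/w\le\phi$. Otherwise it is at most $3\ell$.

The integral in (4) is thus at most $K(t)+e^{3\ell}P(B\setminus S)$. Both claims follow from $P(B\setminus S)\le P(S\setminus B)+\Delta$. ∎

### Proof of Proposition 1

Let $\zeta_n$ denote a variable distributed as $\ln(\chi_n^2/n)$. If $d=0$, then $g(x)-y(x)$ has this law, and

$$\ln\mathbb Ee^{\lambda\zeta_n}=\ln\Gamma(n/2+\lambda)-\ln\Gamma(n/2)-\lambda\ln(n/2).$$

The digamma function satisfies $|\psi(x)-\ln x|\le1/x$ and $\psi'(x)\le1/x+1/x^2$. For $\lambda=\pm\sqrt n/4$ and any $n\geq 1$, Taylor's formula bounds the last display by

$$\frac{2|\lambda|}n+\frac{\lambda^2}2\Big(\frac4n+\frac{16}{n^2}\Big)\le\frac98 .$$

Hence $\mathbb E\exp(\sqrt n|\zeta_n|/4)\le2e^{9/8}<7$, which is (3).

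Now let $d\ge1$. The number of runs is at most $C\sum_jk_j2^{jd}\le Cn$. Fix $x=(u,v)$ satisfying (S). Apply the usual interpolation bound to $z'A(\cdot)v$ for every unit vector $z$. For a suitable $j_0$, this gives

$$|(A_j(u)-A(u))v|\le\tfrac12\,2^{-js}|A(u)v|,\qquad j\ge0.\tag{5}$$

Each brace in (2) equals $(z'a)(z'b)$, where $a,b=(A_j(u)\mp A_{j-1}(u))v$ and $|a||b|\le C2^{-js}f(x)$. After centering and division by $f(x)$, its moment generating function is at most $\exp(C\lambda^24^{-js})$ for $|\lambda|\le c2^{js}$.

Put $\sigma=\Sigma_n/\sqrt n$. The choice of $k_j$ gives $\sum_j4^{-js}/k_j\le\sigma^2$. By (5), $|\mathbb E\tilde f/f-1|\le C2^{-Js}\le C\sigma$. Independence then yields

$$\mathbb E\exp\big(c|\tilde f/f-1|/\sigma\big)\le C.$$

Let $\zeta=\ln(\tilde f_0/|A_0(u)v|^2)$. It has the law of $\zeta_{k_0}$, and $k_0\ge\sigma^{-2}$, so $\mathbb E\exp(|\zeta|/(4\sigma))\le7$. By (5), $\tilde f_0/(9f)$ lies in $[e^\zeta/36,e^\zeta/4]$.

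If $|\zeta|\le\ln2$, this ratio lies in $[1/72,1/2]$, and so $|g-y|\le72|\tilde f/f-1|$. Otherwise $|g-y|\le|\tilde f/f-1|+|\zeta|+\ln36$, with $\ln36\le6|\zeta|$. In both cases,

$$|g-y|\le72|\tilde f/f-1|+7|\zeta| .$$

The Cauchy–Schwarz and Jensen inequalities give (3) for any $w\ge C\sigma$. Finally, $\Sigma_n$ has order $1$, $\ln n$ or $n^{1/2-s/d}$ according as $s>d/2$, $s=d/2$ or $s<d/2$. ∎

### Proof of Proposition 2

The functions $D$ and $\hat D$ are nondecreasing. The distance from $\hat\theta$ to the projection of $\theta$ onto $I$ is therefore the length of the set of $t\in I$ at which exactly one of $D(t),\hat D(t)$ is nonnegative. At such a point, $|\hat D(t)-D(t)|\ge|D(t)|$. On $I$ we have $e^{3\ell}\le n^{3/10}$, so Chebyshev's inequality and Lemma 1 give

$$\mathbb E\big(|\hat\theta-\theta|\,\big|\,g\big)\le(|\tau-\theta|-Lw)_++\int_I\min\Big\{1,\frac{2K(t)^2}{nD(t)^2}+\frac{K(t)}{n^{7/10}|D(t)|}\Big\}dt.\tag{6}$$

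*(i)* We integrate (6) over $\alpha$, noting that $g$ and $K$ do not depend on $\alpha$. The monotone coupling of two laws on $\mathbb R$ minimizes the expectation of any nonnegative convex function of the difference (Villani, 2003, Section 2.2). Hence

$$\mathbb E\int_0^1(|\tau_\alpha-\theta_\alpha|-Lw)_+\,d\alpha\le w\,\mathbb E\int(\xi-L)_+\,dP\le7we^{-6L}\le\frac{7w}{\sqrt n}.$$

For the second term, fix $t$ and let $\mathcal J=\{\alpha:|\tau_\alpha-t|\le Lw\}$. Its measure is

$$|\mathcal J|=P(|g-t|\le Lw)\le e^LZ(t)\le n^{1/10}K(t).$$

We use $\int_{\mathbb R}\min(1,b^2/x^2)\,dx=4b$, $\ \min(1,x)\le x^{3/4}$, and $\int_{\mathcal J}|F(t)-\alpha|^{-3/4}d\alpha\le8|\mathcal J|^{1/4}$. The integral over $\mathcal J$ of the integrand in (6) is then at most

$$\frac{4\sqrt2K(t)}{\sqrt n}+8\big(n^{-7/10}K(t)\big)^{3/4}\big(n^{1/10}K(t)\big)^{1/4}\le\frac{14K(t)}{\sqrt n}.$$

Since $\mathbb E\int K(t)\,dt=2w\int\mathbb Ee^{3\xi}dP\le6w$, part (i) follows.

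*(ii)* Take $n$ so large that $w\le1/(4\kappa)$ and $2Lw\le1/(2\kappa)$. Let $Z_0(t)=\int e^{-|y-t|/w}dP$, and suppose that $|t-\theta|\le1/(2\kappa)$. By (R), the region $|y-\theta|\le1/\kappa$ contributes at most $2\kappa pw$ to $Z_0(t)$. Elsewhere $|y-t|\ge|y-\theta|/2$, so the contribution is at most

$$\int_{1/\kappa}^\infty\frac{e^{-r/(2w)}}{2w}\,2\kappa pe^{\kappa r}\,dr\le4\kappa p\,e^{-1/(4\kappa w)}\le Cpw .$$

Minkowski's inequality and (3) now give

$$\{\mathbb EK(t)^2\}^{1/2}\le\sqrt7\,Z_0(t)\le Cpw,\qquad|t-\theta|\le1/(2\kappa).\tag{7}$$

If $r\ge w$ and $\tau>\theta+r$, then

$$P(y\le\theta+w,\ g>\theta+r)\ge F(\theta+w)-\alpha\ge pw/\kappa .$$

By (3), the expectation of the left side is at most $7e^{6-6r/w}Z_0(\theta+w)$. Markov's inequality, and the symmetric argument below $\theta$, show that

$$\Pr(|\tau-\theta|>r)\le Ce^{-6r/w},\qquad r\ge0.\tag{8}$$

On the event $|\tau-\theta|>Lw$ we have $|\hat\theta-\theta|\le2|\tau-\theta|$. By (8), this event contributes at most $Cw(1+L)n^{-3/5}\le Cw/\sqrt n$ to the risk.

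On its complement, the first term of (6) vanishes and $I\subset[\theta-2Lw,\theta+2Lw]$. On this interval $|D(t)|\ge p|t-\theta|/\kappa$. By (6) and (7), the contribution is at most

$$2\int_0^{2Lw}\min\Big\{1,\frac{Cw^2}{nr^2}+\frac{Cw}{n^{7/10}r}\Big\}dr\le\frac{Cw}{\sqrt n}+\frac{Cw\ln n}{n^{7/10}}\le\frac{Cw}{\sqrt n}.$$

The factors $p$ have cancelled here and in (8), so $C$ does not depend on $\alpha$.

*(iii)* In the fixed-design version, the conditional variance is at most $P(S\triangle B)/n\le(2K(t)+|D(t)|)/n$. The proof of (ii) applies with the last integral replaced by

$$2\int_0^{2Lw}\min\Big\{1,\frac{C_\alpha w}{nr^2}+\frac{C_\alpha}{nr}\Big\}dr\le C_\alpha\Big(\sqrt{\frac wn}+\frac{\ln n}n\Big).$$

Since $w\ge n^{-1/2}$, this proves the claim. ∎

### Proof of Proposition 3

Choose $S$ with $\{y<\theta\}\subset S\subset\{y\le\theta\}$ and $P(S)=\alpha$. Then $\hat D(\theta-)\le\hat D[S]\le\hat D(\theta)$, and $\hat D[S]$ is centered given $g$. By Lemma 1 with $\Delta=0$,

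$$\Pr(\theta\notin\mathcal C_n)\le\Pr\big(|\hat D[S]|>z_nZ(\theta)\big)\le\frac2{nz_n^2}\,\mathbb E\frac{K(\theta)}{Z(\theta)}.$$

Let $\mu$ be the nonrandom probability measure proportional to $e^{-|y-\theta|/w}dP$. The Jensen and Hölder inequalities give

$$\frac{K(\theta)}{Z(\theta)}\le\frac{\int e^{3\xi}d\mu}{\int e^{-\xi}d\mu}\le\int e^{3\xi}d\mu\int e^\xi d\mu\le\int e^{4\xi}d\mu .$$

By (3), the expectation is at most $7^{2/3}<4$. This proves the coverage.

Now assume (R). Since $w\ge n^{-1/2}$, there is a constant $b$ with $pbw/\kappa\ge2z_n$. By (7), (8) and Lemma 1, $\hat D(t_n)-D(t_n)=O_{\Pr}(w/\sqrt n)$, with a bound that is the same for all deterministic $t_n$ within $bw$ of $\theta$.

In particular, $\hat D(\theta+bw)>z_n$ with probability tending to one. As $Z\le1$ and $\hat D$ is monotone, this excludes every $t>\theta+bw$ from $\mathcal C_n$. For $|t-\theta|\le bw$ we have $z_nZ(t)\le z_ne^bK(\theta)=O_{\Pr}(w/\sqrt n)$. On the other hand, for fixed $b'$,

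$$\hat D(\theta+b'w/\sqrt n)\ge pb'w/(\kappa\sqrt n)-O_{\Pr}(w/\sqrt n).$$

Taking $b'$ large excludes every $t>\theta+b'w/\sqrt n$, with probability as close to one as desired for large $n$. The argument below $\theta$ is symmetric. ∎

### Proof of Theorem 1

The upper bounds for sequential and fixed designs follow from Proposition 2, with $n$ divided by a constant. For direct strategies, use the empirical quantile of $n$ draws from $P$. By Hoeffding's inequality, its error exceeds $r\le1/\kappa$ with probability at most $2\exp(-2np^2r^2/\kappa^2)$. It remains to prove the lower bounds.

**Step 1: placing the quantile.** Take any problem $(A^\circ,P^\circ)$, with log-output distribution function $F^\circ$, and a number $\beta\in[0,1]$. Put $\lambda=p/4$ and $A=\operatorname{diag}(1,A^\circ)$. Let $P$ be the sum of $\lambda P^\circ$ and a measure of mass $1-\lambda$ carried by multiples of the new coordinate vector. Choose this measure so that $y$ has constant density $\lambda$ on an interval, with mass $\alpha-\lambda\beta$ to the left of $0$.

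The masses on either side of $0$ are at least $3\lambda$, so the interval contains $[-3,3]$. There,

$$F(t)-\alpha=\lambda T(t),\qquad T(t)=t+F^\circ(t)-\beta .$$

Suppose that $F^\circ$ is $3$-Lipschitz on $[-3,3]$. Then $\theta$ is the unique zero of $T$, and $|\theta|\le1$. The density of $F$ on $[-3,3]$ lies in $[p/4,p]$, and $|F(t)-\alpha|\le\lambda(|t-\theta|+1)$ for all $t$. Thus (R) holds for $\kappa\ge4$. We call $A^\circ$ *admissible* if it has this Lipschitz property and satisfies (S). A run of $A$ is equivalent to a run of $A^\circ$.

**Step 2: reduction to testing.** Each construction below has a size parameter $m$ and fixed $(P^\circ,\beta)$. It specifies an auxiliary random variable $\omega$, a threshold $t_\omega$, a gap $\varepsilon<1$, and two laws for $A^\circ$ given $\omega$. We check two properties for large $m$.

(a) Under the first law, with probability at least $0.8$, $A^\circ$ is admissible and $\theta\le t_\omega-\varepsilon$. Under the second, the same holds with $\theta\ge t_\omega+\varepsilon$.

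(b) For every strategy in the class considered, the Kullback–Leibler divergence between the two joint laws of $\omega$, the strategy's random seed and the outputs is at most $Cn/m$.

Choose $m\asymp n$ so that this divergence is at most $1/50$. By Pinsker's inequality, $\Pr_0(\hat\theta\ge t_\omega)+\Pr_1(\hat\theta<t_\omega)\ge0.9$, where $\Pr_0$ and $\Pr_1$ denote the two laws. By (a), under one of them there is probability at least $1/4$ that $A^\circ$ is admissible and $|\hat\theta-\theta|\ge\varepsilon$. Hence $R_n\ge\varepsilon/4$. None of these constants involves $\alpha$.

Below, $\Lambda_\rho$ is the distribution function of the uniform law on $[-\rho,\rho]$.

**Step 3: Gaussian matrices.** Here $A^\circ$ does not depend on $u$, so (S) holds. Its dimensions $M\times N$ and an integer $b$ are chosen as follows, with $m$ a perfect square.

| Class | $M$ | $N$ | $b$ | $\varepsilon=5/\sqrt{bM}$ |
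|---|---|---|---|---|
| sequential | $m$ | $m$ | $m$ | $5m^{-1}$ |
| direct | $1$ | $m$ | $m$ | $5m^{-1/2}$ |
| reciprocal only | $m$ | $1$ | $1$ | $5m^{-1/2}$ |
| fixed | $m$ | $m$ | $\sqrt m$ | $5m^{-3/4}$ |

Put $\rho=b/N$, which lies in $[M^{-1/2},1]$. Under $P^\circ$, let $V$ be a uniformly chosen coordinate vector times an independent amplitude whose squared value has logarithm distributed as $\Lambda_\rho$. Let $H$ be the convolution of $\Lambda_\rho$ with the law of $\zeta_M$, and take $\beta=\rho H(0)$.

By the central limit theorem, $c_0=\inf_M\Pr(|\zeta_M|\le1/(2\sqrt M))$ is positive. Therefore the density of $H$ satisfies

$$\rho\,\frac{dH}{dt}(t)=\tfrac12\Pr(|\zeta_M-t|\le\rho)\ge c_0/2,\qquad|t|\le\rho/2.\tag{9}$$

Let $\omega$ be a uniformly random set of $b$ columns. The entries of $A^\circ$ are independent centered Gaussians, with variance $e^\eta/M$ in these columns and $e^5/M$ in the others. The first law has $\eta=0$. The second has $\eta=16\varepsilon/c_0$, which is at most $\rho/2$ for large $m$. Take $t_\omega=2\varepsilon$.

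*Property (a).* Denote the columns by $a_i$. Columns outside $\omega$ occur only in the last row of the table. With probability tending to one, all of them have $\ln|a_i|^2\ge4$. On this event, $T$ coincides on $[-3,3]$ with

$$t+\frac1N\sum_{i\in\omega}\Lambda_\rho(t-\ln|a_i|^2)-\rho H(0),$$

and $F^\circ$ is $1/2$-Lipschitz there.

This expression has mean $t+\rho\{H(t-\eta)-H(0)\}$. Its variance is at most $\operatorname{Var}(\zeta_M)/(4b)\le2/(bM)$, since $\operatorname{Var}\zeta_M=\psi'(M/2)\le6/M$. Under the first law, its mean at $t=\varepsilon$ is at least $\varepsilon$. Under the second, by (9), its mean at $t=3\varepsilon$ is at most $3\varepsilon-c_0(\eta-3\varepsilon)/2\le-\varepsilon$. By Chebyshev's inequality, it has the wrong sign with probability at most $2/25$. This gives (a).

*Property (b), first three rows.* The entries of $A^\circ$ form an isotropic Gaussian vector, and each run reveals at most $bM/m$ linear functionals of it. Given the earlier answers, the next functional is either already determined or Gaussian. In the second case, its mean is the same under both laws and its variances are in the ratio $e^\eta$. It then contributes $(e^\eta-1-\eta)/2\le\eta^2$ to the divergence. By the chain rule, the total is at most $n(bM/m)\eta^2\le Cn/m$.

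*Property (b), last row.* Condition on the design, which is independent of $\omega$. Choose $m\times n$ matrices $Q$ and $R$, with orthonormal columns, whose ranges contain the reciprocal and the direct inputs respectively. Complete $Q$ to an orthogonal matrix $(Q,Q_\perp)$. The outputs are functions of $Q'A^\circ$ and $Q_\perp'A^\circ R$.

Given $\omega$, the rows of $(Q,Q_\perp)'A^\circ$ are independent and distributed as those of $A^\circ$. The block $Q'A^\circ$ contributes at most $nb\eta^2$. Each row of $Q_\perp'A^\circ R$ has covariance $S_\eta/M$, where

$$S_0\succeq\mathrm{Id},\qquad S_\eta-S_0=(e^\eta-1)R'\Pi_\omega R,$$

and $\Pi_\omega$ is the projection onto the coordinates in $\omega$. Since $x-\ln(1+x)\le x^2/2$ for $x\ge0$, such a row contributes at most

$$\tfrac14\big\|S_0^{-1/2}(S_\eta-S_0)S_0^{-1/2}\big\|_F^2\le\eta^2\|R'\Pi_\omega R\|_F^2\le\eta^2\operatorname{tr}(R'\Pi_\omega R).$$

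The trace has mean $nb/m$, and there are at most $m$ rows. The total divergence is at most $2nb\eta^2\le Cn/m$.

This proves the two bounds $cn^{-1/2}$, and also the other lower bounds when $\gamma=1/2$.

**Step 4: variable bodies, $s<d/2$.** Let $m=r^d$ for an integer $r$, and put $a=r^{-s}$. Under $P^\circ$, let $U$ be uniform on the $m$ points $u_i$ of the grid $\{0,1/r,\dots,(r-1)/r\}^d$. Let $V$ be an independent scalar, with $\ln V^2$ distributed as $\Lambda_\rho$. Take $\beta=1/2$ and

$$A^\circ(u)=e^{h(u)/2},\qquad h(u)=h_0(u)+a\sum_i\sigma_i\varphi\big(r(u-u_i)\big).$$

Here $\varphi$ is smooth, supported in $(-1/2,1/2)^d$, with $\varphi(0)=1$. The $\sigma_i$ are independent signs, and $h_0$ is affine with bounded coefficients. The $C^s$ norm of $h$ is bounded, so (S) holds for $\kappa\ge\kappa_0(s,d)$. Moreover,

$$F^\circ(t)=\frac1m\sum_i\Lambda_\rho\big(t-h_0(u_i)-a\sigma_i\big).\tag{10}$$

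Call a sign *biased* if its mean is $-\eta$ under the first law and $\eta$ under the second, with $\eta\le1/2$. A run depends on at most one sign, and revealing a biased sign adds at most $3\eta^2$ to the divergence.

*Sequential strategies.* Take $h_0=0$, $\rho=1$ and $t_\omega=0$. Bias all the signs, with $\eta=8/\sqrt m$. Then $F^\circ$ is $1/2$-Lipschitz, and for large $m$ we have $\theta=a\bar\sigma/3$, where $\bar\sigma$ is the average sign. Chebyshev's inequality gives (a) with $\varepsilon=a\eta/6\asymp m^{-1/2-s/d}$. The divergence is at most $3n\eta^2$, which gives (b).

*Fixed designs.* Take $\rho=a$, let $\omega$ be uniform on $[-1,0]$, and put

$$h_0(u)=\omega+\sum_{l=1}^dr^{1-l}u^{(l)},$$

where the $u^{(l)}$ are the coordinates of $u$. Index the grid so that $h_0(u_i)=\omega+i/m$ for $0\le i<m$. Set

$$t_\omega=(2\omega+1)/4,\qquad\varepsilon=5\sqrt{a/m},\qquad\eta=4\varepsilon/a .$$

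Since $am\to\infty$, we have $1/m\le\varepsilon\le a$ and $\eta\le1/2$ for large $m$. Bias the signs with $|t_\omega-\omega-i/m|\le3a$, and leave the others symmetric.

The variable $t_\omega-\omega$ is uniform on $[1/4,3/4]$. A run chosen in advance therefore meets a biased sign with probability at most $12a$. The divergence is at most $36na\eta^2\le Cn/m$, which is (b).

For any $t$, at most $5am$ indices satisfy $|t-\omega-i/m|\le2a$. The other terms of (10) are locally constant in $t$ and do not depend on their signs. Hence $F^\circ$ is $3$-Lipschitz, and $\operatorname{Var}(T(t)\mid\omega)\le2a/m$.

If $|t-t_\omega|\le\varepsilon$, all the signs that affect (10) are biased. Let $\sigma$ be a biased sign, and let $H_*$ be the convolution of $\Lambda_a$ with the law of $a\sigma$. Then $\mathbb E(F^\circ(t)\mid\omega)$ is a Riemann sum of a monotone function, and lies within $1/m$ of

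$$\int_0^1H_*(t-\omega-x)\,dx=t-\omega-a\,\mathbb E\sigma .$$

So $\mathbb E(T(t)\mid\omega)$ lies within $1/m$ of $2(t-t_\omega)-a\,\mathbb E\sigma$. It is at least $\varepsilon$ at $t_\omega-\varepsilon$ under the first law, and at most $-\varepsilon$ at $t_\omega+\varepsilon$ under the second. Chebyshev's inequality gives (a), with $\varepsilon\asymp m^{-1/2-s/(2d)}$. ∎

### Proof of Proposition 4

In this proof, constants may depend on all the data of the proposition. We write $\hat{\mathbf z}=\mathbf z/|\mathbf z|$, and $B_R$ for the ball of radius $R$ centered at the origin. Let

$$\Phi(\mathbf r)=\frac{e^{\mathrm ik|\mathbf r|}}{4\pi|\mathbf r|},\qquad\mathcal G=(\mathrm{Id}+k^{-2}\nabla\nabla')\Phi .$$

The total fields solve $E_l=e_l+\mathcal G*(\chi E_l)$. The resolvent estimate of Agmon and Hörmander (1976) implies that convolution with $\Phi$ has norm at most $CR$ on $L^2(B_R)$, for $R\ge1$. Interior elliptic estimates on unit balls give the same bound for its second derivatives, and hence for convolution with $\mathcal G$.

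*A surjective linear map.* For $\varphi\in C_c^\infty(\{1<|\mathbf z|<2\})$, define

$$\mathcal L_l\varphi=\Big(\int\varphi(\mathbf z)\,e^{-\mathrm ik\hat{\mathbf z}\cdot\mathbf r_j}(\mathrm{Id}-\hat{\mathbf z}\hat{\mathbf z}')\mathbf p_l\,\frac{d\mathbf z}{4\pi|\mathbf z|}\Big)_{j\le M}\in(\mathbb C^3)^M .$$

Suppose that $(\mathbf c_j)$ annihilates the range of $\mathcal L_l$. Then the outgoing scalar wave $\sum_j\mathbf p_l\cdot\mathcal G(\mathbf r-\mathbf r_j)\mathbf c_j$ has zero far field. By Rellich's lemma and analyticity (Colton and Kress, 2013), it vanishes away from the points $\mathbf r_j$.

Its leading singularity at $\mathbf r_j$, in the unit direction $\mathbf n$, is proportional to $3(\mathbf p_l\cdot\mathbf n)(\mathbf c_j\cdot\mathbf n)-\mathbf p_l\cdot\mathbf c_j$, so this quantity is zero for every $\mathbf n$. Taking $\mathbf n\perp\mathbf p_l$ gives $\mathbf p_l\cdot\mathbf c_j=0$, and the other directions then give $\mathbf c_j=0$. Thus $\mathcal L_l$ is onto, and we fix a linear right inverse.

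*The hologram.* Let $\mathcal B$ be the closed unit ball of arrays $S=(S_{jl})$ centered at $T$. For $S\in\mathcal B$, use the right inverses to choose $\varphi_l$ with $\mathcal L_l\varphi_l=(S_{jl}-e_l(\mathbf r_j))_j$. Put

$$\chi(\mathbf r)=2R^{-2}\operatorname{Re}\sum_{h=1}^N\varphi_h(\mathbf r/R)\,e^{-\mathrm ik(|\mathbf r|+\mathbf d_h\cdot\mathbf r)} .$$

The $\varphi_h$ range over a bounded subset of a finite-dimensional space, so the estimates below are uniform on $\mathcal B$. On the support of $\chi$,

$$\mathcal G(\mathbf r_j-\mathbf r)=\Phi(\mathbf r)\,e^{-\mathrm ik\hat{\mathbf r}\cdot\mathbf r_j}(\mathrm{Id}-\hat{\mathbf r}\hat{\mathbf r}')+O(R^{-2}).$$

Substitute $\mathbf r=R\mathbf z$ in $\mathcal G*(\chi e_l)(\mathbf r_j)$. The remainder contributes $O(1/R)$. The other terms are integrals of functions independent of $R$ against

$$e^{\mathrm ikR(\mathbf d_l-\mathbf d_h)\cdot\mathbf z}\qquad\text{or}\qquad e^{\mathrm ikR\{2|\mathbf z|+(\mathbf d_l+\mathbf d_h)\cdot\mathbf z\}} .$$

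The term of the first kind with $h=l$ equals $(\mathcal L_l\varphi_l)_j$. In every other term, the phase is a nonzero linear function along almost every ray. These terms tend to zero, by the Riemann–Lebesgue lemma and dominated convergence. Therefore $e_l(\mathbf r_j)+\mathcal G*(\chi e_l)(\mathbf r_j)\to S_{jl}$ as $R\to\infty$.

*Multiple scattering.* The operator $E\mapsto\mathcal G*(\chi E)$ has norm $O(1/R)$ on $L^2(B_{2R})$. For large $R$, the Neumann series shows that $E_l$ depends continuously on $S$ and that $\|E_l-e_l\|_{L^2(B_{2R})}=O(R^{1/2})$. Also $\|\mathcal G(\mathbf r_j-\cdot)\chi\|_{L^2}=O(R^{-3/2})$. By the Cauchy–Schwarz inequality, $\mathcal G*(\chi(E_l-e_l))(\mathbf r_j)=O(1/R)$.

*Exact realization.* The continuous map $\Psi_R:S\mapsto(E_l(\mathbf r_j))_{j,l}$ thus converges uniformly to the identity on $\mathcal B$. For large $R$, the map $S\mapsto T+S-\Psi_R(S)$ sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point, at which $\Psi_R(S)=T$. Since $\|\chi\|_\infty=O(R^{-2})$, the contrast can be made as small as desired. ∎
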